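\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dxi}{\,d\bar\xi}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}

\title{Maximal Coding Rate Reduction on Manifolds:\\ Optimal Lipschitz Encoders in the Limit of Large Feature Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximal coding rate reduction (MCR$^2$) is meant to map class manifolds into subspaces while retaining their intrinsic structure. Its optimality theory mostly treats the features as free variables, and so does not see the manifolds. We solve the MCR$^2$ problem over unit-norm Lipschitz encoders to leading order as the feature dimension $d$ tends to infinity. The classes are arbitrary compact $n$-dimensional Riemannian manifolds with positive continuous densities, the coding precision is fixed, and the Lipschitz constant is $\ell d^{1/n}$. We determine the optimal value and the dimension and spectrum of each class subspace. The free-feature optimum is asymptotically attainable exactly when $\ell$ reaches an explicit threshold. On an explicit region, which contains all the data when $\ell$ is small, every nearly optimal encoder is asymptotically a scaled isometry, and its Jacobian is determined up to one global rotation. For $n\ge3$ and small $\ell$, a positive share of the feature energy collapses into $o(d)$ directions; for $n\le2$ this never happens. On the part of the region without collapse, the encoder itself is determined up to rotation, and for uniform densities it is a weighted Laplacian eigenmap. These conclusions hold in probability for the empirical objective with $m$ samples when $m/d\to\infty$.
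\end{abstract}

\section{Context and Motivation}

Suppose that each of $k$ classes of data lies on a low-dimensional manifold $M_j$. Yu, Chan, You, Song and Ma \cite{Yu20} proposed to learn a continuous encoder $f$ that sends these manifolds into mutually orthogonal subspaces of $\R^d$. Their objective, built on the coding rate of \cite{Ma07}, is the rate of all features minus the average rate of the classes. They interpret the learned subspaces as nonlinear principal components of the data. This interpretation raises a question that has to be answered inside each class: what does the optimal encoder do to the geometry of $M_j$?

\textbf{Optimal features without geometry.} The theorem of \cite{Yu20} treats the features as free variables with prescribed rank bounds. Given enough dimensions and precision, optimal classes are orthogonal and nearly isotropic. Later work describes the landscape and local error bounds of a regularized free-feature problem \cite{Wang24,Wang26}, derives networks from the gradient of the objective \cite{Chan22}, and treats data on linear subspaces \cite{Pai23}. But the objective depends only on second moments. An isotropic class of rank $r$ can be produced by splitting $M_j$ into $r$ arbitrary sets of equal probability and sending each to a basis vector. Any guarantee about intrinsic structure must therefore use the regularity of $f$. Methods that apply MCR$^2$ to manifolds add further constraints \cite{Li22}, and other methods flatten the manifold directly \cite{Psenka23}.

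\textbf{Geometry through spectral embeddings.} Laplacian eigenmaps \cite{BN03} encode a manifold by its slowest oscillations, and suitably weighted eigenfunctions give nearly isometric embeddings \cite{BBG94}. Maximum variance unfolding \cite{WS06} is dual to an eigenvalue problem \cite{SBXD06}, maximum entropy unfolding \cite{Law12} leads to a graph Laplacian, and a quadratic contrastive loss learns eigenvectors of an augmentation graph \cite{Hao21}. These results do not cover MCR$^2$. Its objective is not concave in the Gram matrix, its features are normalized at every point, and its classes compete for a limited number of dimensions.

\textbf{This work: rate reduction with a Lipschitz encoder.} The paper \cite{Yu20} suggests two ways to control scale: normalize the features, or use nearly isometric layers \cite{Qi20}. We normalize the features and bound the Lipschitz constant of $f$. For fixed compact manifolds of a common dimension $n$, in the limit $d\to\infty$ with a Lipschitz constant of order $d^{1/n}$, we answer three questions.
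\begin{enumerate}
\item \emph{Attainability:} How large must the Lipschitz constant be for the free-feature optimum to be reached?
\item \emph{Diversity:} How many dimensions does each class receive, and with what spectrum?
\item \emph{Identifiability:} Where does optimality determine the encoder, and does the encoder then preserve the metric of the data?
\end{enumerate}

\section{Technical Approach and Method}

\subsection{Rate Reduction of a Lipschitz Encoder}\label{sec:setup}

Let $M_1,\dots,M_k$, with $k\ge2$, be compact connected smooth Riemannian manifolds of dimension $n\ge1$, possibly with boundary. Write $M$ for their disjoint union and $dx$ for its volume measure. Class $j$ has probability $\gamma_j>0$ and law $\mu_j=\rho_j\,dx$, where $\rho_j$ is continuous and positive. An \emph{encoder} is a map $f:M\to\mathbb S^{d-1}$ that is $L$-Lipschitz on each $M_j$ for the geodesic distance. With $\Sigma_j=\int ff^\top d\mu_j$ and $\alpha=d/\epsilon^2$, its rate reduction is
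\begin{equation}\label{eq:obj}
\Delta R(f)\doteq\frac12\log\det\Big(I+\alpha\sum_j\gamma_j\Sigma_j\Big)-\sum_j\frac{\gamma_j}{2}\log\det(I+\alpha\Sigma_j).
\end{equation}

An $n$-manifold contains on the order of $d$ disjoint balls of radius $h\doteq d^{-1/n}$. To use $d$ dimensions, the encoder must vary at that scale. We therefore fix the data, the precision $\epsilon>0$ and a number $\ell>0$, and let
\[
d\to\infty,\qquad L=\ell/h=\ell d^{1/n}.
\]
A sequence of encoders $f=f_d$ is \emph{optimal} if $\Delta R(f)\ge\max\Delta R-o(d)$. Exact maximizers exist by compactness and form such a sequence. By a rotation we mean any orthogonal matrix.

\subsection{Allocating Variance over Positions and Frequencies}\label{sec:profile}

We first describe the solution. This paragraph is only motivation; the proofs are in Appendix~\ref{ap:main}. A direction used by class $j$ alone, with eigenvalue $s$ of $\alpha\Sigma_j$, contributes
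\[
g_j(s)\doteq\tfrac12\log(1+\gamma_js)-\tfrac{\gamma_j}{2}\log(1+s)
\]
to \eqref{eq:obj}. Write $d\bar\xi=d\xi/(2\pi)^n$ on $\R^n$. The number of independent oscillations near $x$ with frequency near $\xi/h$ is about $d$ times $dx\,d\bar\xi$. If we give each of them an eigenvalue $s(x,\xi)$, the norm and Lipschitz constraints become
\begin{equation}\label{eq:budget}
\int s(x,\xi)\dxi\le q(x),\qquad \int|\xi|^2s(x,\xi)\dxi\le n\ell^2q(x),\qquad q(x)\doteq\rho_j(x)/\epsilon^2\quad(x\in M_j).
\end{equation}
The first is an inequality because energy can be placed in $o(d)$ slowly varying directions. Since only $d$ directions are available, the set $\{s>0\}$ must have measure at most one.

\textbf{The price of a dimension.} Fix $\nu\ge0$. Let $t_j>\gamma_j^{-1/2}$ solve $g_j(t)-tg_j'(t)=\nu$, and put $\beta_j=g_j'(t_j)$. For $0<u<\beta_j$, let $S_j(u)>t_j$ be the larger root of $g_j'(s)=u$, that is, of
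\[
2u(1+s)(1+\gamma_js)=\gamma_j(1-\gamma_j)s.
\]
Put $S_j(u)=0$ for $u\ge\beta_j$. We omit $j$ when the class is clear. Let $v_n$ be the volume of the unit ball of $\R^n$, and let $\bar v=v_n/(2\pi)^n$. Define
\[
I_p(a)\doteq\int|\xi|^pS(a+|\xi|^2)\dxi,\qquad J(a)\doteq I_2(a)\,I_0(a)^{-1-2/n}.
\]
By Lemma~\ref{lem:profile}, $J$ extends to a continuous, strictly increasing function on $[0,\beta]$, and $J(0)>0$ exactly when $n\ge3$.

\textbf{Three regimes.} Each point has two thresholds,
\begin{equation}\label{eq:thresholds}
\ell_-(x)\doteq q(x)^{1/n}\sqrt{\frac{J(0)}n},\qquad
\ell_+(x)\doteq q(x)^{1/n}\sqrt{\frac{J(\beta)}n}=\frac{2\pi}{\sqrt{n+2}}\Big(\frac{q(x)}{t\,v_n}\Big)^{1/n}.
\end{equation}
Define $a=a(x)$ and the \emph{profile} $s$ by the following table, where $b=b(x)\doteq\big(I_2(a)/(n\ell^2q)\big)^{2/(n+2)}$.
\begin{center}
\begin{tabular}{lllll}
\toprule
Regime & Range & $a$ & $s(x,\xi)$ & $\theta(x)$\\
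\midrule
Saturated & $\ell\ge\ell_+$ & $\beta$ & $t\,\mathbf 1\{t\bar v|\xi|^n<q\}$ & $0$\\
Graded & $\ell_-<\ell<\ell_+$ & $J^{-1}(n\ell^2q^{-2/n})$ & $S(a+b|\xi|^2)$ & $0$\\
Collapsing & $\ell\le\ell_-$ & $0$ & $S(b|\xi|^2)$ & $1-(\ell/\ell_-)^{2n/(n+2)}$\\
\bottomrule
\end{tabular}
\end{center}
A change of variables shows that $\int s\dxi=(1-\theta)q$. The second constraint in \eqref{eq:budget} holds everywhere, with equality exactly on
\[
\Omega\doteq\{x:\ell\le\ell_+(x)\}.\qquad\text{We also put}\quad\Omega_0\doteq\{x\in\Omega:\theta(x)=0\}.
\]
The profile $s(x,\cdot)$ is positive on a ball, whose radius we call $B(x)$. Set
\begin{equation}\label{eq:rV}
r_j\doteq\int_{M_j}\bar vB(x)^n\,dx,\qquad V\doteq\sum_j\int_{M_j}\!\int g_j(s(x,\xi))\dxi\,dx .
\end{equation}
We call $\nu$ \emph{admissible} if $\sum_jr_j\le1$, with equality when $\nu>0$. There is exactly one admissible price, and we use it unless we say otherwise.

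\subsection{Properties of the Optimal Encoders}

The following is stated formally as Theorem~\ref{thm:main}.

\begin{theorem}[Informal Statement]\label{thm:informal}
In the setting of Section~\ref{sec:setup}, $\max\Delta R=Vd+o(d)$. Every optimal sequence of encoders has the following properties as $d\to\infty$.
\begin{itemize}
\item \emph{Diverse:} The spectrum of $\alpha\Sigma_j$ follows the profile $s$, and class $j$ occupies a subspace of dimension $r_jd+o(d)$. A share $\int\theta\,d\mu_j$ of its energy collapses into $o(d)$ directions.
\item \emph{Discriminative:} The class subspaces are asymptotically orthogonal, apart from $o(d)$ directions.
\item \emph{Isometric:} On $\Omega$, the metric pulled back by $f/L$ converges in mean to the metric of the data. Inner products of nearby features converge to an explicit function of geodesic distance.
\item \emph{Identifiable:} Up to one rotation of $\R^d$ and a vanishing mean-square error, $Df/L$ is unique on $\Omega$ and $f$ is unique on $\Omega_0$.
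\end{itemize}
Outside $\Omega$, the Jacobian is not determined.
\end{theorem}

The constraint only forbids stretching by more than $L$. On $\Omega$, it is the objective that rules out contraction in every tangent direction. The class subspace is not a flat $n$-dimensional chart of $M_j$: its dimension is proportional to $d$, and the manifold is coiled inside it.

\textbf{Comparison to free features.} The function $g_j$ and its convex--concave shape already appear in the proof in \cite{Yu20}. There the ranks are bounded in advance and the spectrum is essentially flat. Here the dimensions are determined by the problem, and the limiting nonzero spectrum of a class is flat only if the whole class is saturated.

\textbf{Relation to semiclassical analysis.} Our method borrows from mathematical physics. Cutting into cubes and counting Neumann modes is the classical route to Weyl's law \cite{Chavel84} and to the Thomas--Fermi limit \cite{LS77}. The constant in $\ell_+$ is the one in the Berezin--Li--Yau inequality \cite{Ber72,LY83}. Collapse occurs when $|\xi|^{-2}$ is integrable at the origin, as does condensation in the spherical model of Berlin and Kac \cite{BK52}. What MCR$^2$ requires in addition is a bound that charges for dimensions without assuming that the classes are orthogonal (Lemma~\ref{lem:decouple}). We keep the remainders in all the bounds, and they identify the encoder.

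\section{Instantiations of the Main Result}\label{sec:inst}

The corollaries below are in the setting of Section~\ref{sec:setup}. Proofs are in Appendix~\ref{ap:inst}.

\subsection{The Smoothness Cost of Diversity}

Let $\nu^*$ be the least $\nu\ge0$ with $\sum_j1/(\epsilon^2t_j)\le1$. At this price, put
\[
r_j^*=\frac1{\epsilon^2t_j},\qquad V^*=\sum_jr_j^*g_j(t_j),\qquad \ell^*(x)=\frac{2\pi}{\sqrt{n+2}}\Big(\frac{r_j^*\rho_j(x)}{v_n}\Big)^{1/n}.
\]
Thus $V^*d$ is the value of orthogonal isotropic classes of dimensions $r_j^*d$. For equally likely classes and small enough $\epsilon$, we have $r_j^*=1/k$.

\begin{corollary}\label{cor:threshold}
Every measurable unit-norm map has $\Delta R\le V^*d$. Moreover:
\begin{enumerate}
\item[(a)] $V=V^*$ if and only if $\ell\ge\max_x\ell^*(x)$.
\item[(b)] $\Omega$ contains every $x$ with $\ell\le\ell^*(x)$.
\item[(c)] If $n\le2$, then $\theta=0$ for every $\ell$. If $n\ge3$ and $\ell$ is small enough, then $\theta>0$ everywhere and
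\[
r_j=c(n,\gamma_j)\,(\ell/\epsilon)^{2n/(n+2)}\int\rho_j^{\,n/(n+2)}dx .
\]
\end{enumerate}
\end{corollary}

Stringer et al.\ \cite{Str19} showed that the smoothness of a code limits how flat its spectrum can be. Part (a) gives the exact asymptotic cost for MCR$^2$. The integral in (c) is the one that governs high-resolution quantization \cite{Zador82}. The collapse in (c) resembles neural collapse \cite{PHD20}, but we do not show that the $o(d)$ directions reduce to the class means.

\subsection{Uniform Densities and Laplacian Eigenmaps}

Let $(\lambda_i,\phi_i)_{i\ge0}$ be the Laplace--Beltrami eigenpairs of $M_j$, with Neumann boundary conditions, normalized in $L^2(\mu_j)$.

\begin{corollary}\label{cor:eigenmap}
Suppose that $\rho_j$ is constant and that $\ell_-<\ell\le\ell_+$ on $M_j$. Write the profile there as $s(|\xi|)$, and let
\[
\Phi(x)=\Big(\sqrt{s(h\sqrt{\lambda_i})/\alpha}\;\phi_i(x)\Big)_{0\le i<d}.
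\]
For every optimal sequence there are rotations $O=O_d$ with $\int\|f-O\Phi\|^2d\mu_j\to0$.
\end{corollary}

For example, take equally likely uniform classes of equal volume, with $r_j^*=1/k$. To leading order, the smallest Lipschitz constant that attains the free-feature optimum is
\[
L=\frac{2\pi}{\sqrt{n+2}}\Big(\frac{d}{k\,v_n\vol M_j}\Big)^{1/n}.
\]
At this constant, every optimal encoder is asymptotically a rotation of the first $d/k$ Laplacian eigenfunctions on each class, with equal weights. This identifies the nonlinear principal components in this case.

On spheres, the same bounds are attained in finite dimension for a family of parameters.

\begin{proposition}\label{prop:sphere}
Let the classes be equally likely and uniform on copies of $\mathbb S^n$. Choose $\nu\ge0$ and $a,b>0$ with $a+b\lambda_1<\beta$, and put $s_i=S(a+b\lambda_i)$. Suppose that
\[
d=k\,\#\{i:s_i>0\},\qquad \alpha=\sum_is_i,\qquad nL^2\alpha=\sum_i\lambda_is_i .
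\]
Then placing $(\sqrt{s_i/\alpha}\,\phi_i)_{i:s_i>0}$ in $k$ orthogonal blocks gives an exact maximizer of \eqref{eq:obj}.
\end{proposition}

\subsection{Finite Samples and Ambient Encoders}

\begin{corollary}\label{cor:samples}
(a) Draw $m$ independent labeled samples, with $m/d\to\infty$. Let $f$ maximize the empirical version of \eqref{eq:obj} over encoders, up to $o(d)$. Then the limits in Theorem~\ref{thm:main}(i)--(iv) hold for $f$ in probability.

(b) Suppose that the $M_j$ are disjoint smooth submanifolds of $\R^D$ with the induced metrics. Then Theorem~\ref{thm:main} remains true if encoders must be $L$-Lipschitz for the Euclidean distance.
\end{corollary}

The empirical objective in (a) is that of \cite{Yu20}. The conclusions are integrals over the manifolds, so they describe the encoder at unseen points.

\section{Conclusion and Future Work}

For Lipschitz encoders of large output dimension, MCR$^2$ recovers the intrinsic geometry of the data on the region $\Omega$ where the Lipschitz bound is binding. Where the bound is slack, the objective no longer determines the local geometry of the features. When it is very tight and $n\ge3$, part of each class collapses.

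The main theorem is asymptotic, with the manifolds fixed, and we give no convergence rate. Its small parameter is $d^{-1/n}$, so it need not be numerically accurate at practical widths when $n$ is large. It concerns maximizers over all Lipschitz maps, and does not say that training a given network finds them. Describing the collapsed directions would require the next order of the expansion.

\begin{thebibliography}{99}\small
\bibitem{BN03} M. Belkin and P. Niyogi. Laplacian eigenmaps for dimensionality reduction and data representation. \emph{Neural Computation}, 2003.
\bibitem{BBG94} P. B\'erard, G. Besson and S. Gallot. Embedding Riemannian manifolds by their heat kernel. \emph{Geom. Funct. Anal.}, 1994.
\bibitem{Ber72} F. A. Berezin. Covariant and contravariant symbols of operators. \emph{Math. USSR Izv.}, 1972.
\bibitem{BK52} T. H. Berlin and M. Kac. The spherical model of a ferromagnet. \emph{Phys. Rev.}, 1952.
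\bibitem{Bhatia97} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{Chan22} K. H. R. Chan, Y. Yu, C. You, H. Qi, J. Wright and Y. Ma. ReduNet: A white-box deep network from the principle of maximizing rate reduction. \emph{JMLR}, 2022.
\bibitem{Chavel84} I. Chavel. \emph{Eigenvalues in Riemannian Geometry}. Academic Press, 1984.
\bibitem{Hao21} J. Z. HaoChen, C. Wei, A. Gaidon and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. \emph{NeurIPS}, 2021.
\bibitem{Law12} N. D. Lawrence. A unifying probabilistic perspective for spectral dimensionality reduction: Insights and new models. \emph{JMLR}, 2012.
\bibitem{LY83} P. Li and S.-T. Yau. On the Schr\"odinger equation and the eigenvalue problem. \emph{Comm. Math. Phys.}, 1983.
\bibitem{Li22} Z. Li, Y. Chen, Y. LeCun and F. T. Sommer. Neural manifold clustering and embedding. arXiv:2201.10000, 2022.
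\bibitem{LS77} E. H. Lieb and B. Simon. The Thomas--Fermi theory of atoms, molecules and solids. \emph{Adv. Math.}, 1977.
\bibitem{Ma07} Y. Ma, H. Derksen, W. Hong and J. Wright. Segmentation of multivariate mixed data via lossy data coding and compression. \emph{IEEE TPAMI}, 2007.
\bibitem{Pai23} D. Pai, M. Psenka, C.-Y. Chiu, M. Wu, E. Dobriban and Y. Ma. Pursuit of a discriminative representation for multiple subspaces via sequential games. \emph{J. Franklin Inst.}, 2023.
\bibitem{PHD20} V. Papyan, X. Y. Han and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 2020.
\bibitem{PS70} R. T. Powers and E. St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.}, 1970.
\bibitem{Psenka23} M. Psenka, D. Pai, V. Raman, S. Sastry and Y. Ma. Representation learning via manifold flattening and reconstruction. arXiv:2305.01777, 2023.
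\bibitem{Qi20} H. Qi, C. You, X. Wang, Y. Ma and J. Malik. Deep isometric learning for visual recognition. \emph{ICML}, 2020.
\bibitem{Str19} C. Stringer, M. Pachitariu, N. Steinmetz, M. Carandini and K. D. Harris. High-dimensional geometry of population responses in visual cortex. \emph{Nature}, 2019.
\bibitem{SBXD06} J. Sun, S. Boyd, L. Xiao and P. Diaconis. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. \emph{SIAM Review}, 2006.
\bibitem{Tak66} T. Takahashi. Minimal immersions of Riemannian manifolds. \emph{J. Math. Soc. Japan}, 1966.
\bibitem{Wang26} P. Wang, P. Chen, H. Liu and R. Jiang. A local geometric analysis of maximal coding rate reduction via error bounds. arXiv:2610.05072, 2026.
\bibitem{Wang24} P. Wang, H. Liu, D. Pai, Y. Yu, Z. Zhu, Q. Qu and Y. Ma. A global geometric analysis of maximal coding rate reduction. \emph{ICML}, 2024.
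\bibitem{WS06} K. Q. Weinberger and L. K. Saul. Unsupervised learning of image manifolds by semidefinite programming. \emph{IJCV}, 2006.
\bibitem{Yu20} Y. Yu, K. H. R. Chan, C. You, C. Song and Y. Ma. Learning diverse and discriminative representations via the principle of maximal coding rate reduction. \emph{NeurIPS}, 2020. arXiv:2006.08558.
\bibitem{Zador82} P. L. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. \emph{IEEE Trans. Inform. Theory}, 1982.
\end{thebibliography}

\appendix
\section{Properties of the Rate Reduction on Manifolds}\label{ap:main}

Section~\ref{ap:prelim} collects scalar and matrix facts. Sections~\ref{ap:upper} and~\ref{ap:lower} prove matching upper and lower bounds. The main theorem is stated in Section~\ref{ap:statement} and proved in Section~\ref{ap:proof}.

\paragraph{Notation.} We write $\|\cdot\|_*$ for the nuclear norm and put $\chi(z)=\min(z^2,|z|)$. Constants may depend on the data, on $\epsilon,\ell,\nu$, and on parameters that have been fixed. They never depend on $d$ or $f$.

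\subsection{Preliminaries}\label{ap:prelim}

For a class and a price $\nu\ge0$, define
\[
G(z)=\begin{cases}\beta z,&0\le z\le t,\\ g(z)-\nu,&z\ge t,\end{cases}\qquad N(z)=G(z)+\nu\mathbf 1_{z>0}-g(z).
\]
For $u>0$, put $G^*(u)=\sup_{z\ge0}(G(z)-uz)$ and $\Psi(z,u)=G^*(u)+uz-G(z)\ge0$.

\begin{lemma}\label{lem:scalar}
The number $t$ is well defined, is continuous and strictly increasing in $\nu$, and tends to infinity with $\nu$. The function $G$ is concave and $\beta$-Lipschitz, with $G(z)/z\to0$. We have $N\ge0$, and $N>0$ exactly on $(0,t)$. Also $G^*=0$ on $[\beta,\infty)$, and as $u\to0$, $G^*(u)=O(\log(1/u))$ and $S(u)\sim(1-\gamma)/(2u)$. Finally, for all $z\ge0$:
\begin{enumerate}
\item[(a)] If $u\neq\beta$, then $\Psi(z,u)=0$ if and only if $z=S(u)$.
\item[(b)] $\Psi(z,u)\ge c\,\chi(z-S(u))$ for $u$ in a fixed compact subset of $(0,\beta)$.
\item[(c)] $\Psi(z,u)\ge c\,\chi((z-t)_+)$ for $u\ge\beta$.
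\item[(d)] For fixed $\varphi\in C_c^\infty((t,\infty))$, $|\varphi(z)-\varphi(S(u))|^2\le C\,\Psi(z,u)$ for all $u>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $g'(z)=\gamma(1-\gamma)z/[2(1+z)(1+\gamma z)]$, and $g''$ has the sign of $1-\gamma z^2$. So $g-zg'$ starts at $0$, decreases until $\gamma^{-1/2}$, and then increases to infinity. This gives the claims about $t$. On $(0,t)$, the function $\beta z+\nu-g(z)$ first increases from $\nu$ and then decreases to $0$, which gives the claim about $N$. The other preliminary claims and (a) follow from the formulas for $G$ and $g'$.

For $u<\beta$, Taylor's formula gives
\[
\Psi(z,u)=\int_{S(u)}^z(z-y)|G''(y)|\,dy .
\]
For $u\ge\beta$ and $z\ge t$, we have $\Psi(z,u)\ge\beta z-G(z)=\int_t^z(z-y)|G''(y)|\,dy$. Since $|g''|$ is bounded below on compact subsets of $[t,\infty)$, we obtain (b) and (c). In (d) we may assume that $z$ or $S(u)$ lies in the support of $\varphi$. The same formulas then give $\Psi(z,u)\ge c\min(1,|z-S(u)|^2)$, which suffices.
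\end{proof}

For $x\in M_j$, put $W(x)=\int G_j(s(x,\xi))\dxi$.

\begin{lemma}\label{lem:profile}
The function $J$ extends continuously and strictly increasingly to $[0,\beta]$. We have $J(\beta)=\frac n{n+2}(t\bar v)^{-2/n}$, and $J(0)>0$ if and only if $n\ge3$. The quantities $a,b,B,\theta,W$ are continuous in $(x,\nu)$, and
\begin{equation}\label{eq:dual}
W=aq+bn\ell^2q+\int G^*(a+b|\xi|^2)\dxi .
\end{equation}
An admissible price exists, and at such a price $V=\nu+\int_MW\,dx$.
\end{lemma}

\begin{proof}
The function $J$ is continuous on $(0,\beta)$. Since $S(u)$ is of order $1/u$ near zero, $I_2(0)$ is finite, while $I_0(0)$ is finite exactly when $n\ge3$. Monotone convergence gives the claim about $J(0)$. The profile $S(a+|\xi|^2)$ is radially decreasing and exceeds $t$ on its ball, and its values there tend uniformly to $t$ as $a\uparrow\beta$. Comparison with the constant profile on that ball gives the value of $J(\beta)$ and shows that $J(a)<J(\beta)$.

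Suppose that $J(a)=J(a')$ with $a,a'\in(0,\beta)$. Choose $b'>0$ so that $s=S(a+|\xi|^2)$ and $s'=S(a'+b'|\xi|^2)$ have equal mass, and hence equal second moment. Then
\[
\int\Psi(s',a+|\xi|^2)\dxi=\int\big(G(s)-G(s')\big)\dxi=-\int\Psi(s,a'+b'|\xi|^2)\dxi .
\]
Both sides must vanish, so $s=s'$ almost everywhere and $a=a'$. Thus $J$ is injective, and therefore strictly increasing.

For each $y\in[0,1]$, $J(\beta y)$ is continuous in $\nu$. Since it is continuous and strictly increasing in $y$, the numbers $a,b,\theta$ are continuous in $(x,\nu)$. Where $a<\beta$, we have $B^2=(\beta-a)/b$. As $\beta-a\to0$, the profile has mass $q$ and its positive values approach $t$, so $B$ approaches its saturated value. Continuity of $W$ follows by dominated convergence, since $G(S(b|\xi|^2))$ has only a logarithmic singularity.

In all three regimes $\Psi(s,a+b|\xi|^2)=0$ almost everywhere. The first constraint in \eqref{eq:budget} is tight if $a>0$, and the second is tight if $b>0$. Integration gives \eqref{eq:dual}.

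Since $s\ge t$ where it is positive, we have $t\bar vB^n\le q$, so
\begin{equation}\label{eq:rbound}
r_j\le1/(\epsilon^2t_j).
\end{equation}
Hence $\sum_jr_j$ is continuous in $\nu$ and tends to zero, and an admissible price exists. Finally $N(s)=0$, so $V=\int W+\nu\sum_jr_j=\int W+\nu$.
\end{proof}

We use two standard inequalities for positive semidefinite matrices. The first follows from Lidskii's theorem \cite{Bhatia97}, and the second is due to Powers and St{\o}rmer \cite{PS70}:
\begin{equation}\label{eq:std}
|\tr\varphi(A)-\tr\varphi(A')|\le\operatorname{Lip}(\varphi)\|A-A'\|_*,\qquad \|A^{1/2}-A'^{1/2}\|_F^2\le\|A-A'\|_* .
\end{equation}
For matrices $X,X'$ of the same size, with $|X|=(X^\top X)^{1/2}$, they imply
\begin{equation}\label{eq:procrustes}
\min_{O^\top O=I}\|X-OX'\|_F^2\le\|X^\top X-X'^\top X'\|_* .
\end{equation}
Indeed, the minimum is $\|X\|_F^2+\|X'\|_F^2-2\|X'X^\top\|_*$, and $\|X'X^\top\|_*=\big\||X'||X|\big\|_*\ge\tr(|X'||X|)$.

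\begin{lemma}\label{lem:diag}
Let $T\succeq0$ have finite rank, let $(e_\omega)$ be an orthonormal family of $O(d)$ vectors, and let $0\le s_\omega\le C$ with $C\ge1$ fixed. If $\sum_\omega\langle e_\omega,\chi(T-s_\omega)e_\omega\rangle=o(d)$, then
\[
\big\|(\langle e_\omega,Te_{\omega'}\rangle)_{\omega,\omega'}-\diag(s_\omega)\big\|_*=o(d).
\]
\end{lemma}

\begin{proof}
Write $T=T'+T''$, where $T''$ is the spectral part above $2C$. For $z>2C$ we have $z\le2\chi(z-s_\omega)$, so the compression of $T''$ to the family has trace $o(d)$. For all $z\ge0$ we have $(z\mathbf 1_{z\le2C}-s_\omega)^2\le2C\chi(z-s_\omega)$, so $\sum_\omega\|(T'-s_\omega)e_\omega\|^2=o(d)$. The compression of $T'$ therefore differs from $\diag(s_\omega)$ by a matrix of size $O(d)$ and Frobenius norm $o(\sqrt d)$. Its nuclear norm is $o(d)$.
\end{proof}

\subsection{Upper Bounds on the Rate Reduction}\label{ap:upper}

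In this subsection $\nu\ge0$ is arbitrary. Define $F_j:L^2(\mu_j)\to\R^d$ by $F_ju=\sqrt\alpha\int uf\,d\mu_j$. Then $F_jF_j^*=\alpha\Sigma_j$, and $T_j\doteq F_j^*F_j$ has the same nonzero eigenvalues. Put $F=[\sqrt{\gamma_1}F_1,\dots,\sqrt{\gamma_k}F_k]$ and $T=F^*F$. The diagonal blocks of $T$ are $\gamma_jT_j$.

Let $(\kappa_i,\psi_i)$ and $(\tau_{jl},y_{jl})$ be complete orthonormal eigensystems of $T$ and $T_j$. Put $w_{ijl}=\langle\psi_i,y_{jl}\rangle^2$ and $z_{ij}=\kappa_i/\gamma_j$. Finally, let
\[
H(z,\tau)=\log(1+\tau)+\frac{z-\tau}{1+\tau}-\log(1+z)\ge0 .
\]

\begin{lemma}[Separating the classes]\label{lem:decouple}
For any bounded measurable $f$ and any finite measures $\mu_j$,
\[
\Delta R(f)\le\nu d+\sum_j\tr G_j(T_j)-\cE_0,\qquad \cE_0\doteq\sum_{i,j,l}w_{ijl}\Big[\frac{\gamma_j}2H(z_{ij},\tau_{jl})+N_j(z_{ij})\Big]\ge0 .
\]
\end{lemma}

\begin{proof}
We have $\sum_iw_{ijl}=\sum_{j,l}w_{ijl}=1$ and $\sum_iw_{ijl}z_{ij}=\tau_{jl}$. By the definition of $N_j$,
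\[
\tfrac12\log(1+\kappa_i)=G_j(z_{ij})+\tfrac{\gamma_j}2\log(1+z_{ij})+\nu\mathbf 1_{\kappa_i>0}-N_j(z_{ij}).
\]
Multiply by $w_{ijl}$ and sum. The left side becomes the first term of \eqref{eq:obj}. On the right, concavity gives $\sum_iw_{ijl}G_j(z_{ij})\le G_j(\tau_{jl})$. Moreover,
\[
\sum_iw_{ijl}\log(1+z_{ij})=\log(1+\tau_{jl})-\sum_iw_{ijl}H(z_{ij},\tau_{jl}),
\]
and at most $d$ of the $\kappa_i$ are positive. Subtracting the class rates proves the lemma.
\end{proof}

\paragraph{Tilings.} An \emph{$\eta$-tiling} is a finite family of disjoint open cells $Q$ of diameter at most $\eta$ that cover all but $\eta$ of the volume of $M$. Each cell has coordinates $y\in(0,\delta_Q)^n$ that distort tangent lengths by a factor of at most $1+\eta$. In these coordinates, the density of $\mu_j$ is within a factor $1+\eta$ of $\rho_j(x)$ for every $x\in Q$. Small cubes in normal coordinate charts give such tilings.

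Write $|Q|=\delta_Q^n$. Mark a point $x_Q\in Q$, choosing it in the compact set $\cC\doteq\{\ell_+=\ell\}$ whenever $Q$ meets $\cC$. Let $\tilde\mu_j$ be the measure equal to $\rho_j(x_Q)\,dy$ on each cell of $M_j$, and zero elsewhere. It is within $O(\eta)$ of $\mu_j$ in total variation. So, for $\|f\|\le1$, passing from $\mu_j$ to $\tilde\mu_j$ changes $\alpha\Sigma_j$ by $O(\eta d)$ in nuclear norm. By \eqref{eq:std}, it changes $\Delta R$ and $\tr G_j(T_j)$ by $O(\eta d)$.

\paragraph{Modes.} Let $\eta=\eta_d\to0$ so slowly that $h\le\eta^2\delta_Q$ for every cell. Let $\tilde T_j$ be the operator $T_j$ formed with $\tilde\mu_j$. A \emph{mode} is a pair $\omega=(Q,p)$ with $p\in\mathbb Z_{\ge0}^n$, and its frequency is $\xi_\omega=\pi hp/\delta_Q$. The normalized functions $e_\omega\propto\mathbf 1_Q\prod_i\cos(\pi p_iy_i/\delta_Q)$ form an orthonormal basis of $L^2(\tilde\mu_j)$.

Put $c_\omega=\int fe_\omega\,d\tilde\mu_j\in\R^d$ and $T_\omega=\langle e_\omega,\tilde T_je_\omega\rangle=\alpha\|c_\omega\|^2$. Since $\|f\|=1$ and $\|Df\|_F^2\le nL^2$, Parseval's identity for $f$ and its gradient gives
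\begin{equation}\label{eq:parseval}
\sum_{\omega\in Q}T_\omega=d|Q|\,q(x_Q),\qquad\sum_{\omega\in Q}|\xi_\omega|^2T_\omega\le(1+\eta)^2d|Q|\,n\ell^2q(x_Q).
\end{equation}
Counting lattice points shows that, for bounded $r$, the number of modes of $Q$ with $|\xi_\omega|\le r$ is $d|Q|(\bar vr^n+O(h/\delta_Q))$. Hence, if $\varphi$ vanishes outside a fixed bounded interval and has total variation $\operatorname{Var}\varphi$,
\begin{equation}\label{eq:count}
\sum_{\omega\in Q}\varphi(|\xi_\omega|)=d|Q|\Big(\int\varphi(|\xi|)\dxi+O(\eta^2\operatorname{Var}\varphi)\Big).
\end{equation}

\begin{lemma}[Bounding one class]\label{lem:class}
Put $u_\omega=a(x_Q)+b(x_Q)|\xi_\omega|^2+\eta$. Uniformly over encoders,
\[
\tr G_j(\tilde T_j)+\cE_j\le d\int_{M_j}W\,dx+o(d),\qquad\cE_j\doteq\sum_{\omega}\langle e_\omega,\Psi_j(\tilde T_j,u_\omega)e_\omega\rangle\ge0,
\]
where the sum is over the modes of $M_j$.
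\end{lemma}

\begin{proof}
By the definition of $\Psi$, the left side equals $\sum_\omega[G^*(u_\omega)+u_\omega T_\omega]$. The function $r\mapsto G^*(a+br^2+\eta)$ is monotone, vanishes for $r\ge B$, and is $O(\log(1/\eta))$. It is also at most $G^*(a+br^2)$. By \eqref{eq:count}, \eqref{eq:parseval} and \eqref{eq:dual}, the cell $Q$ contributes at most $d|Q|(W(x_Q)+O(\eta))$. Sum over the cells and use the continuity of $W$.
\end{proof}

Together, the two lemmas give, for every $\nu\ge0$,
\begin{equation}\label{eq:upper}
\max\Delta R\le d\Big(\nu+\int_MW\,dx\Big)+o(d).
\end{equation}

\subsection{A Matching Lower Bound}\label{ap:lower}

From now on $\nu$ is admissible. Define the kernel
\begin{equation}\label{eq:kernel}
K_x(r)\doteq1-\frac1{q(x)}\int\big(1-\cos(r\xi_1)\big)\,s(x,\xi)\dxi .
\end{equation}
We also define a \emph{hollow profile}. It equals $s$ on $\Omega$. Outside $\Omega$, it equals $t$ on the centered annulus for which both constraints in \eqref{eq:budget} are tight, and zero elsewhere. This annulus exists and depends continuously on $x$, because at fixed volume the second moment increases continuously to infinity with the inner radius. The hollow profile gives the same values in \eqref{eq:rV}.

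\begin{lemma}\label{lem:construct}
There are encoders $f^0=f^0_d$ with $\Delta R(f^0)\ge Vd-o(d)$ such that
\begin{equation}\label{eq:metric}
L^{-2}(Df^0)^\top Df^0\to\frac{\int|\xi|^2s\dxi}{n\ell^2q}\,I\quad\text{in }L^1(M),
\end{equation}
and such that, for every fixed $r>0$,
\begin{equation}\label{eq:local}
\sup_{x':\,\dist(x,x')\le rh}\big|\langle f^0(x),f^0(x')\rangle-K_x(\dist(x,x')/h)\big|\to0\quad\text{in }L^1(M).
\end{equation}
The same holds with the hollow profile in place of $s$.
\end{lemma}

\begin{proof}
Fix a small $\sigma>0$ and then an $\eta$-tiling, with $\eta$ small in terms of $\sigma$. Put
\[
s_Q(\xi)=\min\{s(x_Q,(1+\sigma)\xi),\,1/\sigma\}.
\]
For $p\in\mathbb Z^n\setminus\{0\}$, let $\xi_p=2\pi hp/\delta_Q$ and $w_p=s_Q(\xi_p)/(d|Q|q(x_Q))$. Let $\Phi_Q(y)$ have the two coordinates
\[
\sqrt{2w_p}\cos(\xi_p\cdot y/h),\qquad\sqrt{2w_p}\sin(\xi_p\cdot y/h)
\]
for each pair $\pm p$ with $w_p>0$. The weights are invariant under signed permutations of $p$. Therefore
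\begin{gather*}
\|\Phi_Q\|^2=w\doteq\sum_pw_p,\qquad h^2(D\Phi_Q)^\top D\Phi_Q=\frac1n\sum_pw_p|\xi_p|^2\,I,\\
\tfrac12\|\Phi_Q(y+hv)-\Phi_Q(y)\|^2=\sum_pw_p(1-\cos\xi_p\cdot v).
\end{gather*}
As $d\to\infty$, these Riemann sums converge to the corresponding integrals against $s_Q\,d\bar\xi/q(x_Q)$. By \eqref{eq:budget},
\[
w\le(1+\sigma)^{-n}+o(1),\qquad \|D\Phi_Q\|^2\le\big((1+\sigma)^{-n-2}+o(1)\big)L^2 .
\]
The number of coordinates used by all cells, divided by $d$, tends to $(1+\sigma)^{-n}\sum_Q|Q|\bar vB(x_Q)^n$. This is less than one for small $\eta$. We can therefore give the cells mutually orthogonal blocks of $\R^d$, all orthogonal to a further unit vector $e_0$.

On each cell, choose a smooth compactly supported cutoff $0\le\zeta\le1$, independent of $d$, that equals one on an inner cube of relative volume $1-\eta$. Set
\[
f^0=\zeta\Phi_Q+\sqrt{1-w\zeta^2}\;e_0\quad\text{on }Q,\qquad f^0=e_0\quad\text{off the cells}.
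\]
This map is smooth and has unit norm. The cutoff adds $O(1)$ to its derivative, while $L\to\infty$. So $\|Df^0\|\le(1-c_\sigma)L$ for large $d$, with $c_\sigma>0$.

Deleting the coordinate $e_0$ changes each log-determinant by at most $\log(1+\alpha)$. Replacing $\zeta$ by $1$ and $\mu_j$ by $\tilde\mu_j$ then changes $\Delta R$ by $O(\eta d)$. After these changes, the matrices $\alpha\Sigma_j$ are diagonal, with disjoint supports and entries $s_Q(\xi_p)$. Thus
\[
\Delta R(f^0)/d\ge\sum_j\sum_{Q\subset M_j}|Q|\int g_j(s_Q)\dxi-O(\eta)-o(1).
\]
Let $d\to\infty$, then $\eta\to0$, and then $\sigma\to0$. By continuity in $x$ and monotone convergence, the right side tends to $V$. In the same iterated limit, the formulas for $\Phi_Q$ give \eqref{eq:metric} and \eqref{eq:local} on the inner cubes. Their complement has volume $O(\eta)$, and the integrands are bounded. A diagonal choice of $\sigma$ and $\eta$ gives the sequence. The argument applies unchanged to the hollow profile.
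\end{proof}

\subsection{Main Results: Properties of Optimal Encoders}\label{ap:statement}

Let $\Lambda_j$ be the probability measure on $[0,\infty)$ with mass $1-r_j$ at zero whose restriction to $(0,\infty)$ is the image under $s$ of $dx\,d\bar\xi$ on $\{x\in M_j,\ s>0\}$.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setup}, the admissible price is unique and $\max\Delta R=Vd+o(d)$. Every optimal sequence $f$ satisfies the following.
\begin{enumerate}
\item[(i)] \emph{(Diverse)} The empirical eigenvalue distribution of $\alpha\Sigma_j$ converges weakly to $\Lambda_j$. Let $P_j$ project onto the eigenvectors with eigenvalue at least $t_j/2$. Then $\operatorname{rank}P_j=r_jd+o(d)$ and $\tr(P_j\Sigma_j)\to1$. With eigenvalues in decreasing order,
\[
\lim_{\sigma\to0}\lim_{d\to\infty}\sum_{i\le\sigma d}\lambda_i(\Sigma_j)=\int\theta\,d\mu_j .
\]
\item[(ii)] \emph{(Discriminative)} $\|P_iP_j\|_*=o(d)$ for $i\ne j$.
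\item[(iii)] \emph{(Identifiable)} For any other optimal sequence $f'$, there are rotations $O=O_d$ with
\[
\int_\Omega L^{-2}\|Df-O\,Df'\|_F^2\,dx+\int_{\Omega_0}\|f-Of'\|^2dx\to0 .
\]
\item[(iv)] \emph{(Isometric)} $L^{-2}(Df)^\top Df\to I$ in $L^1(\Omega)$, and \eqref{eq:local} holds for $f$ in $L^1(\Omega)$. There are decoders $\pi_d:\mathbb S^{d-1}\to M$ with $\dist(\pi_d(f(x)),x)\to0$ in measure on $\Omega_0$.
\end{enumerate}
Conversely, there are two optimal sequences for which the $L^1$ limits of $L^{-2}\|Df\|_F^2$ differ everywhere on $M\setminus\Omega$.
\end{theorem}

\subsection{Proof of Main Results}\label{ap:proof}

The value follows from \eqref{eq:upper} and Lemmas~\ref{lem:profile} and~\ref{lem:construct}. For an optimal sequence, Lemmas~\ref{lem:decouple} and~\ref{lem:class} must therefore be tight to leading order:
\begin{equation}\label{eq:tight}
\cE_0=o(d),\qquad\cE_j=o(d),\qquad\tr G_j(T_j)=d\int_{M_j}W\,dx+o(d).
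\end{equation}
The first and third statements hold both for the measures $\mu_j$ and for the measures $\tilde\mu_j$.

\paragraph{Step 1: the spectrum.} The eigenvalue distributions of $\alpha\Sigma_j$ have mean $\epsilon^{-2}$, so they are tight. Let $\Lambda$ be a subsequential limit.

For $\tau$ in a compact subset of $(0,t)$, the quantity $\frac\gamma2H(z,\tau)+N(z)$ is bounded below by a positive constant, uniformly in $z\ge0$. Since $\cE_0=o(d)$, the measure $\Lambda$ has no mass in $(0,t)$.

Next let $\varphi\in C_c^\infty((t,\infty))$, and let $(\tau_l,y_l)$ be a complete eigensystem of $\tilde T_j$. Then
\[
\tr\varphi(\tilde T_j)-\sum_\omega\varphi(S(u_\omega))=\sum_{l,\omega}\langle y_l,e_\omega\rangle^2\big[\varphi(\tau_l)-\varphi(S(u_\omega))\big].
\]
Only pairs with $\tau_l>0$ or $u_\omega<\beta$ contribute, and their total weight is $O(d)$. By Cauchy--Schwarz and Lemma~\ref{lem:scalar}(d), the right side is $O(\sqrt{d\,\cE_j})=o(d)$. By \eqref{eq:count}, $d^{-1}\sum_\omega\varphi(S(u_\omega))\to\int\varphi\,d\Lambda_j$. Using \eqref{eq:std} to return to $\mu_j$, we get $\Lambda=\Lambda_j$ on $(t,\infty)$.

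Since $G(z)/z\to0$, \eqref{eq:tight} gives $\int G\,d\Lambda=\int_{M_j}W=\int G\,d\Lambda_j$. As $G(0)=0$ and $G(t)>0$, the atoms at $t$ agree too. So $\Lambda=\Lambda_j$.

The rest of (i) follows from $\tr\Sigma_j=1$ and $\epsilon^2\int z\,d\Lambda_j=1-\int\theta\,d\mu_j$. The least positive point in the support of $\Lambda_j$ is $t_j$, which determines $\nu$. Thus the admissible price is unique.

\paragraph{Step 2: orthogonality.} Fix $0<\varsigma<C$, and consider all $y_{jl}$ with $\varsigma\le\tau_{jl}\le C$. For these,
\[
H(z_{ij},\tau_{jl})\ge c\,\chi(z_{ij}-\tau_{jl})\ge c\,\chi(\kappa_i-\gamma_j\tau_{jl}).
\]
Since $\cE_0=o(d)$, Lemma~\ref{lem:diag} applies to $T$ and this family. So its off-diagonal blocks have nuclear norm $o(d)$.

The entries of block $(i,j)$ are $\sqrt{\gamma_i\gamma_j\tau_{il}\tau_{jl'}}$ times the inner products of the corresponding unit eigenvectors of $\Sigma_i$ and $\Sigma_j$. These factors can be removed by bounded diagonal matrices. At most $O(d/C)$ eigenvalues exceed $C$. Letting $C\to\infty$, we obtain
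\begin{equation}\label{eq:orth}
\|P_i^\varsigma P_j^\varsigma\|_*=o(d)\qquad(i\ne j),
\end{equation}
where $P_j^\varsigma$ is the spectral projection of $\alpha\Sigma_j$ on $[\varsigma,\infty)$. This proves (ii). It also holds for the measures $\tilde\mu_j$, which we use in Steps 3--5.

\paragraph{Step 3: the modes are nearly eigenvectors.} Fix a compact set $\cC_1\subset\{\ell<\ell_+\}$ and $\sigma\in(0,1)$. Call a cell \emph{active} if it meets $\cC\cup\cC_1$. Let $\cK$ consist of the modes of active cells with
\[
\sigma\le|\xi_\omega|\le(1-\sigma)B(x_Q),
\]
and put $s_\omega=s(x_Q,\xi_\omega)$. There are $O(d)$ such modes. We claim that the $s_\omega$ are bounded and that, in each class,
\begin{equation}\label{eq:claim}
\sum_{\omega\in\cK}\langle e_\omega,\chi(\tilde T_j-s_\omega)e_\omega\rangle=o(d).
\end{equation}

For large $d$, the marks of the cells meeting $\cC_1$ lie in a fixed compact subset of $\{\ell<\ell_+\}$, where $b$ is bounded below. Since $\beta-a-b|\xi|^2=b(B^2-|\xi|^2)$, their $u_\omega$ lie in a compact subset of $(0,\beta)$. Also $S(u_\omega)-s_\omega\to0$ uniformly. For these cells the claim follows from Lemma~\ref{lem:scalar}(b) and $\cE_j=o(d)$.

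On a cell meeting $\cC$ we have $s_\omega=t$ and $u_\omega>\beta$. Write $B=B(x_Q)$, and let all sums in this paragraph run over such cells. Lemma~\ref{lem:scalar}(c), with the inequality $z\le\varsigma+\chi(z)/\varsigma$ for $z\ge0$ and $0<\varsigma\le1$, gives
\[
\sum_{|\xi_\omega|<B}\langle e_\omega,(\tilde T_j-t)_+e_\omega\rangle=o(d).
\]
Both constraints in \eqref{eq:budget} are tight at $x_Q$. So \eqref{eq:parseval} and \eqref{eq:count} give
\[
\sum_\omega(|\xi_\omega|^2-B^2)T_\omega\le\sum_{|\xi_\omega|<B}(|\xi_\omega|^2-B^2)\,t+o(d).
\]
The terms on the left with $|\xi_\omega|\ge B$ are nonnegative. Dropping them yields
\[
\sum_{|\xi_\omega|<B}(B^2-|\xi_\omega|^2)(t-T_\omega)\le o(d).
\]
Now use $|z-t|=t-z+2(z-t)_+$ to obtain
\[
\sum_{|\xi_\omega|<B}(B^2-|\xi_\omega|^2)\,\langle e_\omega,|\tilde T_j-t|\,e_\omega\rangle=o(d).
\]
On $\cK$ the weights are at least $\sigma^3$, and $\chi(z)\le|z|$. This proves \eqref{eq:claim}.

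\paragraph{Step 4: one rotation for all classes.} Let $X_j$ have the columns $\sqrt\alpha\,c_\omega$ for the modes $\omega\in\cK$ of class $j$. By \eqref{eq:claim} and Lemma~\ref{lem:diag},
\[
\|X_j^\top X_j-\diag(s_\omega)\|_*=o(d).
\]
Take the polar decomposition $X_j=U_j|X_j|$ and put $Y_j=U_j\diag(\sqrt{s_\omega})$. Then $Y_j$ has bounded operator norm, and $\|X_j-Y_j\|_F^2=o(d)$ by \eqref{eq:std}. Since $X_jX_j^\top\preceq\alpha\Sigma_j$, we also have $\|(I-P_j^\varsigma)X_j\|_F^2\le\varsigma d$. Hence
\[
\|X_j-P_j^\varsigma Y_j\|_F\le\sqrt{\varsigma d}+o(\sqrt d).
\]
All these matrices have Frobenius norm $O(\sqrt d)$. So for $i\ne j$,
\[
\|X_i^\top X_j\|_*\le C\|P_i^\varsigma P_j^\varsigma\|_*+C\sqrt\varsigma\,d+o(d).
\]
By \eqref{eq:orth}, and since $\varsigma$ is arbitrary, this is $o(d)$. Thus $X=[X_1,\dots,X_k]$ satisfies
\begin{equation}\label{eq:gram}
\|X^\top X-\diag(s_\omega)\|_*=o(d).
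\end{equation}
The same holds for $f'$ and its coefficients $c'_\omega$. By \eqref{eq:procrustes}, there are rotations $O$ with
\begin{equation}\label{eq:align}
\sum_{\omega\in\cK}\|c_\omega-Oc'_\omega\|^2\to0 .
\end{equation}

\paragraph{Step 5: the remaining modes.} For marks of active cells, the integral of $(1+|\xi|^2)s$ outside the annulus $\sigma\le|\xi|\le(1-\sigma)B$ is at most some $\varpi(\sigma)$ that tends to zero with $\sigma$, for fixed $\cC_1$. Indeed, these profiles are uniformly bounded if $n\le2$, and are at most $C(1+|\xi|^{-2})$ if $n\ge3$.

By \eqref{eq:gram}, $\sum_{\omega\in\cK}|T_\omega-s_\omega|=o(d)$. At each active mark, the second constraint in \eqref{eq:budget} is tight. Subtracting the modes of $\cK$ from the second relation in \eqref{eq:parseval}, and using \eqref{eq:count}, gives
\[
\sum_{\text{active }Q}\ \sum_{\omega\in Q\setminus\cK}|\xi_\omega|^2\|c_\omega\|^2\le C\varpi(\sigma)+o(1),
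\]
with $C$ independent of $\sigma$ and $\cC_1$. On cells meeting $\Omega_0$ we have $\theta(x_Q)\to0$ uniformly. The first relation in \eqref{eq:parseval} therefore gives the same bound for $\sum_{\omega\notin\cK}\|c_\omega\|^2$ over the active cells meeting $\Omega_0$. Both bounds also hold for $f'$.

The frequencies in $\cK$ are bounded. Combine these bounds with \eqref{eq:align} and apply Parseval's identity to $f-Of'$. The integrands in (iii) are bounded, so the minimum over $O$ of the expression there has limit superior at most
\[
C\varpi(\sigma)+C\vol\big(\Omega\setminus(\cC\cup\cC_1)\big).
\]
Let $\sigma\to0$, and then let $\cC_1$ exhaust $\{\ell<\ell_+\}$. This proves (iii).

\paragraph{Step 6: the geometry.} Apply (iii) with $f'=f^0$. The first claim of (iv) follows from \eqref{eq:metric}, whose limit is $I$ on $\Omega$.

Put $u=f-Of^0$. This map is $2L$-Lipschitz, and $h\int_\Omega\|Du\|\to0$. Work in a chart, on a compact set away from $\partial M$, and fix a vector $v$. Then
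\[
\int_\Omega\|u(y+hv)-u(y)\|\,dy\le h|v|\int_0^1\!\!\int_{\Omega+\tau hv}\|Du\|\,dy\,d\tau\to0,
\]
because the volume of $(\Omega+\tau hv)\setminus\Omega$ tends to zero and $h\|Du\|$ is bounded. A finite net of vectors $v$ and the Lipschitz bound show that
\[
\sup_{x':\,\dist(x,x')\le rh}\|u(x)-u(x')\|\to0\quad\text{in }L^1(\Omega).
\]
Since $\langle f(x),f(x')\rangle=1-\frac12\|f(x)-f(x')\|^2$, the limit \eqref{eq:local} passes from $f^0$ to $f$.

On $\Omega_0$, the component of $f^0$ along $e_0$ tends to zero in measure. So, by (iii), $O^\top f(x)$ has all but $o(1)$ of its norm in the block that Lemma~\ref{lem:construct} assigns to the cell of $x$, outside a set of vanishing volume. Let $\pi_d(z)$ be the mark of the cell whose block carries the largest part of $O^\top z$. The diameters of the cells tend to zero, which completes (iv).

Finally, apply Lemma~\ref{lem:construct} to the two profiles. Outside $\Omega$, the limits of $L^{-2}\|Df\|_F^2$ are $n(\ell_+/\ell)^2<n$ and $n$. \qed

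\section{Proofs of the Instantiations}\label{ap:inst}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
At the price $\nu^*$ we have $V^*=\nu^*+\sum_j\beta_j/\epsilon^2$. Lemma~\ref{lem:decouple} and $G_j(z)\le\beta_jz$ give $\Delta R\le V^*d$. At this price, $\ell_+=\ell^*$.

(a) If $\ell\ge\max\ell^*$, every point is saturated, $\nu^*$ is admissible, and $V=V^*$. Otherwise there is a nonempty open set on which the positive values of $s$ exceed $t$, so that $W<\beta q$ there. Since $W\le\beta q$ everywhere, \eqref{eq:upper} at the price $\nu^*$ gives $V<V^*$.

(b) By \eqref{eq:rbound}, no price above $\nu^*$ is admissible. As $t_j$ increases with $\nu$, we get $\ell_+\ge\ell^*$.

(c) For $n\le2$ we have $\ell_-=0$. Let $n\ge3$. The second constraint in \eqref{eq:budget} gives $t\bar vB^{n+2}\le(n+2)\ell^2q$, so $\nu=0$ is admissible for small $\ell$. At this price $\ell_-$ is positive, continuous and independent of $\ell$. Hence $\theta>0$ everywhere for small $\ell$. Then
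\[
B^n=(\beta/b)^{n/2}=\beta^{n/2}\big(n\ell^2q/I_2(0)\big)^{n/(n+2)},
\]
and integration gives the formula for $r_j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eigenmap}]
Treat $M_j$ as a single cell of size $\vol M_j$, with measure $\mu_j$, modes $\phi_i$ and frequencies $|\xi_i|=h\sqrt{\lambda_i}$. Since $a>0$, we may put $u_i=a+b|\xi_i|^2$. Then \eqref{eq:parseval} holds with $\eta=0$. Weyl's law \cite{Chavel84},
\[
\#\{i:\lambda_i\le\lambda\}\sim\bar v\,\vol(M_j)\,\lambda^{n/2},
\]
gives \eqref{eq:count} with an error $o(1)$ for each fixed $\varphi$. So Lemma~\ref{lem:class} holds in this basis, and the last relation in \eqref{eq:tight} shows that its remainder is $o(d)$.

By Step 3 and Lemma~\ref{lem:diag}, the Gram matrix of the columns $\sqrt\alpha\,c_i$, $i\in\cK$, is within $o(d)$ of $\diag(s(|\xi_i|))$ in nuclear norm. By Step 5, the other coefficients have squared norm at most $C\varpi(\sigma)+o(1)$. The map $\Phi$ has both properties too: it includes every mode with $s>0$, because these number $r_jd+o(d)<d$. Apply \eqref{eq:procrustes} and let $\sigma\to0$.
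\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sphere}]
The map uses whole eigenspaces, so it is equivariant under the orthogonal group. As in \cite{Tak66}, its norm is therefore constant and its induced metric is a constant multiple of the round one. Integration shows that the norm is $1$ and the multiple is $L^2$. Its rate reduction is $k\sum_ig(s_i)=\nu d+k\sum_iG(s_i)$.

For any encoder, with $u_i=a+b\lambda_i$, the inequality $\Psi\ge0$ and Parseval's identity give
\[
\tr G(T_j)\le\sum_i\big[G^*(u_i)+u_i\langle\phi_i,T_j\phi_i\rangle\big]\le\sum_iG^*(u_i)+\alpha(a+bnL^2)=\sum_iG(s_i).
\]
Lemma~\ref{lem:decouple} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
(a) Fix $\sigma>0$, and partition $M_j$ into $O(d/\sigma^n)$ sets $A$ of diameter at most $\sigma h$. On each of them, $ff^\top$ varies by at most $2\ell\sigma$ in nuclear norm. So the empirical measure $\hat\mu_j$ and second moment $\hat\Sigma_j$ satisfy
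\[
\sup_f\|\hat\Sigma_j-\Sigma_j\|_*\le4\ell\sigma+\sum_A|\hat\mu_j(A)-\mu_j(A)|=4\ell\sigma+O_P\Big(\sqrt{d/(\sigma^nm)}\Big).
\]
The empirical class proportions converge to $\gamma_j$, and each class rate is $O(d)$. By \eqref{eq:std}, the empirical and population objectives differ by $o_P(d)$, uniformly over encoders. Every subsequence thus has a further subsequence along which $f$ is almost surely optimal. The proof of Theorem~\ref{thm:main} applies along subsequences, which gives convergence in probability.

(b) A Euclidean $L$-Lipschitz map is an encoder, so it suffices to show that the maps of Lemma~\ref{lem:construct} can be taken to be of this kind. Pairs at Euclidean distance at least $2/L$ impose no constraint on a unit-norm map. For large $L$, closer pairs belong to the same class, and the ratio of their geodesic and Euclidean distances tends uniformly to one. For fixed $\sigma$, the slack $\|Df^0\|\le(1-c_\sigma)L$ absorbs this ratio, and the diagonal sequence can be chosen accordingly.
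\end{proof}

\end{document}
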